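# The cure model with a linear hazard: efficiency and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mixture cure model with logistic incidence and Aalen's linear hazard for the susceptibles, observed over a finite interval of time. We construct an estimator of the logistic coefficients and the cumulative regression functions that converges weakly to a Gaussian process and is semiparametrically efficient. The regression functions need not be continuous, and the censoring may depend on the covariates. The two identification conditions we use are both necessary, and for continuous covariates they hold precisely when some covariate has an effect. We also determine the minimax rates when the covariate effects are allowed to be small. If incidence and latency have no covariate in common, the cure probability can be estimated consistently, uniformly over effects of size at least $\varepsilon$, if and only if $n^{1/4}\varepsilon\to\infty$, and the minimax rate for the effects themselves is $n^{-1/4}$. One common covariate changes both exponents from $1/4$ to $1/6$.

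## 1. Introduction

A mixture cure model divides a population into those who will eventually experience an event and those who never will. The incidence part of the model gives the probability of belonging to the first group, and the latency part gives the distribution of the event time within that group. We study the model in which the probability of an event by time $t$ is
$$
\pi(X'\gamma)\,[1-\exp\{-Z'B(t)\}],\qquad \pi(a)=\frac{e^a}{1+e^a},\qquad B(t)=\int_0^t\beta(s)\,ds. \tag{1.1}
$$
Here $X$ and $Z$ are covariate vectors, and $Z'\beta(t)$ is the linear hazard of Aalen (1980). The parameter $\varphi=(\gamma,B)$ is to be estimated from right-censored data on $[0,\tau]$.

Large-sample theory for cure models with other latency specifications is found in Fang et al. (2005), Lu (2008), and Patilea and Van Keilegom (2020). Such theory usually rests on a follow-up long enough to exhaust the susceptibles. In (1.1), with $B(\tau)$ finite, some susceptibles outlive the study, and the two groups can be told apart only through the covariates. That covariates can identify a cure model is known from Li et al. (2001) and Hanin and Huang (2014). For linear hazards without a cured fraction, weighted least squares and its efficiency are treated by Huffer and McKeague (1991) and Greenwood and Wefelmeyer (1991). Martinussen et al. (2011) add a gamma frailty.

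The closest work is Stoltenberg (2020), who introduced (1.1); see also Hjort and Stoltenberg (2023). His main result, Theorem 4.6, states a Gaussian process limit, at a fixed parameter value, for an estimator based on unweighted estimating equations. It assumes twice continuously differentiable regression functions, censoring independent of the covariates, covariate components with a common distribution, and invertibility of a sequence of derivative matrices. Efficiency is not addressed. Using different estimators, we improve on this theorem in two ways.

First, Theorem 5.3 gives process convergence with the smallest possible covariance, without any of these four assumptions. It requires identifiability and a nondegenerate score, both of which are necessary, and Corollary 2.2 gives a simple criterion for them. The information bound also shows that the covariance stated in Stoltenberg (2020) cannot in general be that of a regular estimator (Remark 5.4). No result of that paper is used below.

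Second, we give risk bounds that hold uniformly over the model, including near the points where identification is lost. Suppose that the covariates are continuous, or more generally that their support contains a grid with six points in each direction. By Theorem 4.1, the minimax risks over parameters whose covariate effects have total size at least $\varepsilon$ are of the following orders.

| | $X$ and $Z$ share no covariate | $X$ and $Z$ share a covariate |
|---|---|---|
| Intercepts | $\min(1,\ n^{-1/2}\varepsilon^{-2})$ | $\min(1,\ n^{-1/2}\varepsilon^{-3})$ |
| Covariate effects | $\min(n^{-1/4},\ n^{-1/2}\varepsilon^{-1})$ | $\min(n^{-1/6},\ n^{-1/2}\varepsilon^{-2})$ |

One estimator attains these rates for all $\varepsilon$. We know of no earlier efficiency or minimax result for (1.1).

Several of our tools are borrowed. The locally constant approximation with about $\sqrt n$ intervals is from Stoltenberg (2020). Cumulative martingale residuals are from Lin et al. (1993), and the one-step correction with sample splitting follows Schick (1986). Obtaining rates from a minimum distance estimator and an inverse inequality proved by contradiction is the approach of Chen (1995) and Heinrich and Kahn (2018) to finite mixtures, where pointwise and uniform rates also differ. The main new ingredient is the inverse inequality for (1.1), Proposition 2.1.

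Section 2 contains the assumptions and the identification results. Section 3 introduces a minimum distance estimator, which is shown to be minimax in Section 4 and is made efficient in Section 5. Proposition 2.1 is proved in the appendix.

## 2. The model and its identification

### 2.1. Data and assumptions

Let $V\in\mathbb R^r$, $r\ge1$, be the vector of distinct covariates. Each of $X\in\mathbb R^p$ and $Z\in\mathbb R^q$ consists of a leading $1$ and some components of $V$, and every component occurs in at least one of them. We write $x,z$ for their values when $V=v$. Let $T^*\le\infty$ be the event time and $C$ the censoring time. We observe $n$ independent copies of $(T,\delta,V)$, where $T=T^*\wedge C$ and $\delta=I\{T^*\le C\}$. Their distribution is $P$, the empirical distribution is $P_n$, and the true parameter is $\varphi^\circ$. Fix $L\ge2$.

**Assumption 1.** The distribution $Q$ of $V$ has support $\mathcal S$ contained in a given compact set $\mathcal V$, and $E\,ZZ'$ is positive definite. The covariates are centred so that $0\in\mathcal V$.

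**Assumption 2.** The conditional distribution function of $T^*$ on $[0,\tau]$ is (1.1), with $\varphi^\circ$ in the set $\Phi=\Phi_L$ of parameters such that $\beta$ is Borel measurable and
$$
|\gamma|\le L,\qquad |\beta(s)|\le L,\qquad z'\beta(s)\ge1/L\qquad\text{for all } s\le\tau,\ v\in\mathcal V .
$$

**Assumption 3.** Given $V$, the times $C$ and $T^*$ are independent, $C\le\tau$, and $P(C=\tau\mid V)\ge1/L$.

The last condition says that the analysis stops while individuals remain under observation. If the censoring distribution is continuous, one truncates the data at a time $\tau$ before its endpoint. We call $\varphi^\circ$ *interior* if it belongs to $\Phi_{L_1}$ for some $L_1<L$.

Write $F_\varphi(t,v)$ for (1.1). The population cumulative hazard and hazard are
$$
\Lambda_\varphi(t,v)=\log(1+e^{x'\gamma})-\log(1+e^{x'\gamma-z'B(t)}),\qquad \lambda_\varphi(t,v)=w_\varphi(t,v)\,z'\beta(t),
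$$
where $w_\varphi(t,v)=\pi\{x'\gamma-z'B(t)\}$. Put $N(t)=\delta I\{T\le t\}$, $Y(t)=I\{T\ge t\}$, and
$$
M(t,\varphi)=N(t)-\Lambda_\varphi(t\wedge T,V).
$$
Then $M(\cdot,\varphi^\circ)$ is a martingale. On $[0,\tau]\times\mathcal V$ the functions $\lambda_\varphi$, $w_\varphi$ and $1-F_\varphi$ are bounded above and away from zero, uniformly on $\Phi$. The same holds almost surely for $E\{Y(t)\mid V\}$.

We separate intercepts from slopes by writing
$$
x'\gamma=\gamma_0+\eta'v,\qquad z'B(t)=B_0(t)+b(t)'v,
$$
with zeros in $\eta$ and $b$ for absent covariates. The *effect size* is $e(\varphi)=|\eta|+\sup_t|b(t)|$. We use the distances
$$
\begin{aligned}
d_0(\varphi,\tilde\varphi)&=|\gamma_0-\tilde\gamma_0|+\sup_t|B_0(t)-\tilde B_0(t)|,\\
d_1(\varphi,\tilde\varphi)&=|\eta-\tilde\eta|+\sup_t|b(t)-\tilde b(t)|,\\
d_F(\varphi,\tilde\varphi)&=\sup_t\max_{v\in\mathcal S}|F_\varphi(t,v)-F_{\tilde\varphi}(t,v)|.
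\end{aligned}
$$
For $u=(g,H)$, with $g\in\mathbb R^p$ and $H:[0,\tau]\to\mathbb R^q$, let $\|u\|=|g|+\sup_t|H(t)|$. The set $\Phi$ is compact in this norm, because the difference quotients of $B$ are confined to a compact convex set. Let $\mathbb H$ be the Hilbert space of those $u$ for which $H(t)=\int_0^th(s)\,ds$ and $\|u\|_2^2=|g|^2+\int_0^\tau|h|^2ds<\infty$.

Assumptions 1–3 are in force throughout. The constants in $\lesssim$ and $\asymp$ depend only on $L,\tau,\mathcal V$ and $Q$, except in results concerning conditions (I) and (N) below, where they may also depend on $P$.

### 2.2. Identification

The derivative of $\Lambda_\varphi$ at $\varphi^\circ$ in the direction $u=(g,H)$ is
$$
\dot\Lambda_u(t,v)=w_{\varphi^\circ}(t,v)\big[\{1-\pi(x'\gamma^\circ)\}(e^{z'B^\circ(t)}-1)\,x'g+z'H(t)\big], \tag{2.1}
$$
and the remainder in the linear approximation is $O(\|u\|^2)$, uniformly in $(t,v)$. We consider the following conditions.

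**(I)** If $\varphi\in\Phi$ and $d_F(\varphi,\varphi^\circ)=0$, then $\varphi=\varphi^\circ$.

**(N)** There is no $g\ne0$ such that, for every $t$, the variable $\{1-\pi(X'\gamma^\circ)\}(e^{Z'B^\circ(t)}-1)X'g$ is almost surely a linear combination of the components of $Z$.

**(G)** The support $\mathcal S$ contains a product of $r$ sets, each with six points.

Condition (N) says that $\dot\Lambda_u=0$ on $[0,\tau]\times\mathcal S$ only for $u=0$. If it fails, projecting the variable in (N) on $Z$ gives a direction $u$ with $\dot\Lambda_u=0$, $g\neq0$, $H(0)=0$ and $H$ Lipschitz. Condition (G) holds whenever $\mathcal S$ has an interior point. Define
$$
\kappa=\begin{cases}3&\text{if some component of $V$ occurs in both $X$ and $Z$,}\\ 2&\text{otherwise.}\end{cases}
$$

**Proposition 2.1.** *Assume (G). For all $\varphi,\tilde\varphi\in\Phi$, with $\bar e=\max\{e(\varphi),e(\tilde\varphi)\}$,*
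$$
\bar e^{\,\kappa}d_0(\varphi,\tilde\varphi)+\bar e^{\,\kappa-1}d_1(\varphi,\tilde\varphi)\lesssim d_F(\varphi,\tilde\varphi).
$$

*Proof.* See Appendix A. ∎

**Corollary 2.2.** *(a) Suppose that $\eta_j^\circ\ne0$ or $b_j^\circ\not\equiv0$ for some $j$. Suppose also that the lines parallel to the $j$th axis that contain at least six points of $\mathcal S$ together have affine hull $\mathbb R^r$. Then (I) and (N) hold. In particular, they hold if (G) holds and $e(\varphi^\circ)>0$.*

*(b) If $e(\varphi^\circ)=0$, then (N) fails, and so does (I) when $\varphi^\circ$ is interior.*

*Proof.* (a) Restrict the model to one of the lines, with the origin at one of its six points. This gives a model with a single covariate, which we may regard as shared, and with a larger $L$. The true effect size in this model is positive. By Proposition 2.1, at any fixed point of the line,
$$
|x'(\gamma-\gamma^\circ)|+\sup_t|z'\{B(t)-B^\circ(t)\}|\lesssim d_F(\varphi,\varphi^\circ).
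$$
Using $r+1$ affinely independent such points gives $\|\varphi-\varphi^\circ\|\lesssim d_F(\varphi,\varphi^\circ)$, and hence (I). The same argument applies on $\Phi_{2L}$. If (N) failed, with direction $u$, then $\varphi^\circ+\theta u$ would belong to $\Phi_{2L}$ for small $\theta$ and be at $d_F$-distance $O(\theta^2)$ from $\varphi^\circ$. This contradicts the last inequality.

(b) In (N), take $g=(1,0,\dots,0)'$. For (I), change $\gamma_0$ slightly and adjust $B_0$ so that $\pi(\gamma_0)(1-e^{-B_0})$ is unchanged. ∎

Part (a) covers, for example, a binary treatment indicator together with one continuous covariate that has an effect.

## 3. The locally constant model

### 3.1. A minimum distance estimator

Let $K=\lceil\sqrt n\rceil$, and divide $[0,\tau]$ into intervals $W_1,\dots,W_K$ of length $\Delta=\tau/K$. Let $\Phi^K$ consist of the parameters in $\Phi$ for which $\beta$ is constant on each interval. Define
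$$
D_n(\varphi)=\sup_{t\le\tau,\ v\in\mathbb R^r}\big|P_nI\{V\le v\}M(t,\varphi)\big|+\Big\{\sum_{j=1}^K\Big|P_nZ\int_{W_j}dM(s,\varphi)\Big|^2\Big\}^{1/2}, \tag{3.1}
$$
where $V\le v$ is meant componentwise. The estimator $\check\varphi$ is a measurable minimiser of this continuous function over the finite-dimensional compact set $\Phi^K$. The first term of (3.1) will control $(\gamma,B)$, and the second will control $\beta$.

For continuous $f$ on $[0,\tau]\times\mathcal S$, put
$$
\|f\|_*=\sup_{t,v}|E\,I\{V\le v\}f(t\wedge T,V)|.
$$
The population version of the first term of (3.1) is $D(\varphi)=\|\Lambda_\varphi-\Lambda_{\varphi^\circ}\|_*$. Let $\bar\varphi\in\Phi^K$ be obtained from $\varphi^\circ$ by averaging $\beta^\circ$ over each interval. Then $\bar B=B^\circ$ at the endpoints of the intervals, $\|\bar\varphi-\varphi^\circ\|\lesssim\Delta$, and $\|\bar\varphi-\varphi^\circ\|_2\to0$.

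We use two standard facts. The first is a maximal inequality. Let $\mathcal F$ be a class of functions with $|f|\le c$ and $Pf^2<\sigma^2$. Let $J(\sigma)=\int_0^\sigma\{1+\log N_{[\,]}(a)\}^{1/2}da$, where $N_{[\,]}$ is its $L^2(P)$ bracketing number. Then, up to a universal constant,
$$
E\sup_{f\in\mathcal F}|\sqrt n(P_n-P)f|\lesssim J(\sigma)\Big\{1+\frac{cJ(\sigma)}{\sigma^2\sqrt n}\Big\} \tag{3.2}
$$
(van der Vaart and Wellner, 1996, Lemma 3.4.2). If $J(1)<\infty$, the class is Donsker (van der Vaart, 1998, Theorem 19.5).

The second is Gronwall's inequality. If $m\ge0$ is bounded and measurable, $\mu$ is a finite measure, and $m(t)\le a+\int_{[0,t)}m\,d\mu$ for all $t\le\tau$, then $m\le a\exp(\mu[0,\tau])$. We combine it with the identity
$$
f(t\wedge T,V)=Y(t)f(t,V)+I\{T<t\}f(T,V). \tag{3.3}
$$

### 3.2. Error bounds

**Lemma 3.1.** *We have $E\,D_n(\bar\varphi)\lesssim n^{-1/2}$ and $E\,D(\check\varphi)\lesssim n^{-1/2}$.*

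*Proof.* The classes $\{I\{V\le v\}\}$ and $\{N(t)\}$ have polynomial bracketing numbers, uniformly in $P$. The variable $\Lambda_\varphi(t\wedge T,V)$ is Lipschitz in $(t,\varphi)$. Since the functions $B$ are uniformly Lipschitz, $\Phi$ has metric entropy $\lesssim1/a$ at radius $a$. Hence the bounded class $\{I\{V\le v\}M(t,\varphi)\}$ has $\log N_{[\,]}(a)\lesssim1/a$. By (3.2), the supremum $R_n$ of $|P_n-P|$ over this class satisfies $E\,R_n\lesssim n^{-1/2}$. The first term of $D_n(\bar\varphi)$ is at most $R_n+O(\Delta)$.

Let $\xi_j=Z\int_{W_j}dM(s,\bar\varphi)$. The total variation of $M(\cdot,\bar\varphi)$ is bounded, so $\sum_jE|\xi_j|^2\lesssim1$. Moreover,
$$
E\,\xi_j=E\,Z\int_{W_j}Y(\lambda_{\varphi^\circ}-\lambda_{\bar\varphi})\,ds.
$$
The two cumulative hazards agree at the endpoints of $W_j$. The integral therefore vanishes unless $T\in W_j$, and $|E\,\xi_j|\lesssim\Delta P(T\in W_j)$. Thus $E\sum_j|P_n\xi_j|^2\lesssim n^{-1}+\Delta^2$, which proves the first claim. The second follows from $D(\check\varphi)\le D_n(\check\varphi)+R_n\le D_n(\bar\varphi)+R_n$. ∎

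**Lemma 3.2.** *Under (G), $d_F(\varphi,\varphi^\circ)\lesssim D(\varphi)$ for all $\varphi,\varphi^\circ\in\Phi$.*

*Proof.* Let $f=\Lambda_\varphi-\Lambda_{\varphi^\circ}$ and $m(t)=\max_{v\in\mathcal S}|f(t,v)|$. We have
$$
f=(F_\varphi-F_{\varphi^\circ})\int_0^1\{1-\theta F_\varphi-(1-\theta)F_{\varphi^\circ}\}^{-1}d\theta.
$$
On $\mathcal S$ the second factor is at least one, bounded, and Lipschitz in $v$. By Lemma A.1, $f(t,\cdot)$ therefore has Lipschitz constant $\lesssim m(t)$ on $\mathcal S$.

It follows that there is a half-open cube $U$ of fixed side length, centred at a maximiser of $|f(t,\cdot)|$, such that $f(t,\cdot)$ has constant sign and absolute value at least $m(t)/2$ on $U\cap\mathcal S$. By compactness of $\mathcal S$, cubes of this size centred in $\mathcal S$ have $Q$-measure bounded away from zero. The indicator of $U$ is a signed sum of $2^r$ indicators $I\{V\le v\}$. Multiplying (3.3) by it and taking expectations gives
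$$
m(t)\lesssim D(\varphi)+\int_{[0,t)}m(s)\,P(T\in ds).
$$
Gronwall's inequality completes the proof. ∎

**Lemma 3.3.** *Under (I) and (N), $\|u\|\lesssim\|\dot\Lambda_u\|_*$ for all $u$ with continuous $H$, and $\|\varphi-\varphi^\circ\|\lesssim D(\varphi)$ for all $\varphi\in\Phi$.*

*Proof.* First, $\|\cdot\|_*$ is a norm. Indeed, if $\|f\|_*=0$, then for $Q$-almost every $v$ we have $E\{f(t\wedge T,v)\mid V=v\}=0$ for all $t$. By (3.3) and Gronwall's inequality, $f(\cdot,v)=0$ for these $v$, and by continuity $f=0$.

Each component of $Z$ is an integral of indicators $I\{V\le v\}$ against a finite signed measure. Hence $|E\,Zf(t\wedge T,V)|\lesssim\|f\|_*$. Apply this to (2.1), using (3.3) and the uniform positive definiteness of $E\{ZZ'Y(t)w_{\varphi^\circ}(t,V)\}$. Gronwall's inequality gives
$$
\|u\|\lesssim|g|+\|\dot\Lambda_u\|_*. \tag{3.4}
$$
Suppose that $\|u_m\|=1$ and $\|\dot\Lambda_{u_m}\|_*\to0$. Along a subsequence $g_m$ converges, and (3.4), applied to differences, shows that $u_m$ is Cauchy. Its limit has $\|u\|=1$ and $\dot\Lambda_u=0$, contrary to (N). This proves the first claim.

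Since the remainder after (2.1) is quadratic, the second claim holds in a neighbourhood of $\varphi^\circ$. On the compact complement of an open such neighbourhood, $D$ is continuous and, by (I), positive. ∎

**Proposition 3.4.** *Under (I) and (N), $\|\check\varphi-\varphi^\circ\|=O_p(n^{-1/2})$ and $\|\check\varphi-\varphi^\circ\|_2=o_p(1)$.*

*Proof.* The first claim follows from Lemmas 3.1 and 3.3. Let $\check\beta^{(j)}$ and $\bar\beta^{(j)}$ be the values of $\check\beta$ and $\bar\beta$ on $W_j$. Then
$$
P_nZ\int_{W_j}\{dM(s,\bar\varphi)-dM(s,\check\varphi)\}=G_{n,j}(\check\beta^{(j)}-\bar\beta^{(j)})+O(\Delta\|\check\varphi-\bar\varphi\|),
$$
where $G_{n,j}=P_nZZ'\int_{W_j}Yw_{\check\varphi}\,ds$. These matrices all dominate a constant multiple of $\Delta P_nZZ'Y(\tau)$, and $P_nZZ'Y(\tau)$ has a positive definite limit. The Euclidean norm of the left side over $j$ is at most $2D_n(\bar\varphi)=O_p(n^{-1/2})$. Therefore
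$$
\Delta^{1/2}\Big(\int_0^\tau|\check\beta-\bar\beta|^2ds\Big)^{1/2}=O_p(n^{-1/2}),
$$
so $\|\check\varphi-\bar\varphi\|_2=O_p(n^{-1/4})$. Finally, $\|\bar\varphi-\varphi^\circ\|_2\to0$. ∎

## 4. Shrinking covariate effects

Let $\Phi(\varepsilon)=\{\varphi\in\Phi:e(\varphi)\ge\varepsilon\}$, so that $\Phi(0)$ is the whole model. We need two expansions in a scalar covariate $\zeta$. For scalars $\gamma_0,\eta,b$ and $a>0$, put
$$
y=e^a,\qquad \mu=\frac{\eta}{1+e^{\gamma_0}},\qquad \nu=\frac b{y-1}.
$$
Differentiation gives
$$
\begin{aligned}
\log\pi(\gamma_0+\eta\zeta)&=\log\pi(\gamma_0)+\mu\zeta-\tfrac12e^{\gamma_0}\mu^2\zeta^2+O(\zeta^3),\\
\log(1-e^{-a-b\zeta})&=\log(1-1/y)+\nu\zeta-\tfrac12y\nu^2\zeta^2+\tfrac16y(y+1)\nu^3\zeta^3+O(\zeta^4).
\end{aligned} \tag{4.1}
$$

**Theorem 4.1.** *Assume (G), and put $\varepsilon_n=\max\{\varepsilon,n^{-1/(2\kappa)}\}$. For all $n$, all $\varepsilon\ge0$ and $i=0,1$,*
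$$
\sup_{\varphi^\circ\in\Phi(\varepsilon)}E\,d_i(\check\varphi,\varphi^\circ)\lesssim\frac1{\sqrt n\,\varepsilon_n^{\kappa-i}}.
$$
*Conversely, there are $\varepsilon_*>0$ and $n_*$ such that, for $0\le\varepsilon\le\varepsilon_*$, $n\ge n_*$ and $i=0,1$,*
$$
\inf_{\varphi_n}\ \sup_{\varphi^\circ\in\Phi(\varepsilon)}E\,d_i(\varphi_n,\varphi^\circ)\gtrsim\frac1{\sqrt n\,\varepsilon_n^{\kappa-i}},
$$
*where the infimum is over all estimators. Both bounds hold for every censoring distribution satisfying Assumption 3. The lower bound holds even if this distribution and $Q$ are known, and for $i=0$ it holds for the estimation of $\pi(\gamma_0)$ alone.*

*Proof.* Let $\xi=d_F(\check\varphi,\varphi^\circ)$. Lemmas 3.1 and 3.2 give $E\,\xi\lesssim n^{-1/2}$. In Proposition 2.1 we have $\bar e\ge\varepsilon$ and $\bar e\ge d_1/2$. Hence
$$
d_0\lesssim\min(1,\ \xi\varepsilon^{-\kappa}),\qquad d_1\lesssim\min(\xi^{1/\kappa},\ \xi\varepsilon^{1-\kappa}).
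$$
Taking expectations and using Jensen's inequality gives the upper bounds.

For the lower bounds we construct two parameters in which only one covariate, $\zeta=v_j$, has an effect. For small $\theta\ge0$, let $\gamma_0=1$, $\tilde\gamma_0=1+\theta$, $B_0(t)=t$ and $y=e^t$. Define $\tilde y=\exp\{\tilde B_0(t)\}$ by
$$
\pi(\tilde\gamma_0)(1-1/\tilde y)=\pi(\gamma_0)(1-1/y).
$$
The slopes are $\eta=\mu(1+e^{\gamma_0})$ and $b=\nu(y-1)$, and likewise with tildes, chosen as follows.

1. If $\kappa=2$ and the covariate occurs in $X$, take $\mu=\tilde\mu=1$ and $\nu=\tilde\nu=0$.
2. If $\kappa=2$ and it occurs in $Z$, take $\mu=\tilde\mu=0$ and $\nu=\tilde\nu=1$.
3. If $\kappa=3$, choose a shared covariate and take $\mu=e^{-\gamma_0/2}$, $\tilde\mu=e^{-\tilde\gamma_0/2}$,
$$
\nu=-\frac{(\mu-\tilde\mu)\sqrt{\tilde y}}{\sqrt y+\sqrt{\tilde y}},\qquad \tilde\nu=\frac{(\mu-\tilde\mu)\sqrt y}{\sqrt y+\sqrt{\tilde y}}.
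$$

In every case $\mu+\nu=\tilde\mu+\tilde\nu$. In the third case we also have $e^{\gamma_0}\mu^2=e^{\tilde\gamma_0}\tilde\mu^2$ and $y\nu^2=\tilde y\tilde\nu^2$. Let $\Psi(\theta,t,\zeta)$ be the difference between the two functions (1.1). It is smooth and vanishes when $\theta=0$. By (4.1), its $\zeta$-derivatives of orders $0,\dots,\kappa-1$ vanish at $\zeta=0$, for all $\theta$ and $t$. Taylor's formula gives, for bounded $\zeta$,
$$
|\Psi|+|\partial_t\Psi|\lesssim\theta|\zeta|^\kappa. \tag{4.2}
$$

Both effect sizes are at least some $c_*>0$. The slopes differ by at least a constant times $\theta$, because in the three cases $\tilde\eta=1+e^{1+\theta}$, $\tilde b(\tau)=\tilde y(\tau)-1$, and $\tilde\eta=2\cosh\{(1+\theta)/2\}$, respectively, have nonzero derivative at $\theta=0$.

Now multiply all slopes by $\varepsilon_n/c_*$, and call the resulting parameters $\varphi$ and $\tilde\varphi$. When $\theta$ and $\varepsilon_n$ are below fixed constants, both belong to $\Phi(\varepsilon)$, since $L\ge2$. They satisfy
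$$
d_0(\varphi,\tilde\varphi)\ge|\pi(\gamma_0)-\pi(\tilde\gamma_0)|\gtrsim\theta,\qquad d_1(\varphi,\tilde\varphi)\gtrsim\theta\varepsilon_n.
$$
Since $\lambda=\partial_tF/(1-F)$, (4.2) gives $|\lambda_\varphi-\lambda_{\tilde\varphi}|\lesssim\theta\varepsilon_n^\kappa$. The Kullback–Leibler divergence between the two distributions of the sample is therefore
$$
n\,E_\varphi\int_0^\tau Y\{\lambda_\varphi\log(\lambda_\varphi/\lambda_{\tilde\varphi})-\lambda_\varphi+\lambda_{\tilde\varphi}\}\,ds\lesssim n\theta^2\varepsilon_n^{2\kappa}.
$$
Take $\theta=cn^{-1/2}\varepsilon_n^{-\kappa}$, which is at most $c$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. By the triangle inequality, the two risks of any estimator then sum to at least half the distance between the two targets. ∎

## 5. Efficient estimation

In this section $\varphi^\circ$ is fixed, and (G) is not assumed.

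### 5.1. The information

For $u=(g,H)\in\mathbb H$, the derivative of $\log\lambda_\varphi$ in the direction $u$ is
$$
a_u^\varphi(s,v)=\frac{z'h(s)}{z'\beta(s)}+\{1-w_\varphi(s,v)\}\{x'g-z'H(s)\}.
$$
When $R$ is $P$ or an empirical distribution, define the bounded symmetric form
$$
\mathcal I_{\varphi,R}(u_1,u_2)=R\int_0^\tau a_{u_1}^\varphi a_{u_2}^\varphi\,Y\lambda_\varphi\,ds.
$$
We omit the indices when $(\varphi,R)=(\varphi^\circ,P)$. Put $\|f\|_Q^2=E\int_0^\tau f(s,V)^2ds$. Uniformly in $\varphi\in\Phi$,
$$
\mathcal I_{\varphi,P}(u,u)\asymp\|\lambda_\varphi a_u^\varphi\|_Q^2. \tag{5.1}
$$

**Lemma 5.1.** *Under (I) and (N), the form $\mathcal I$ is coercive: $\mathcal I(u,u)\gtrsim\|u\|_2^2$.*

*Proof.* We have $\dot\Lambda_u(t,v)=\int_0^t\lambda a_u\,ds$. Lemma 3.3 therefore gives $\|u\|\lesssim\|\lambda a_u\|_Q$. Solving the definition of $a_u$ for $z'h$ gives $\|z'h\|_Q\lesssim\|\lambda a_u\|_Q+\|u\|$. Now use (5.1) and the positive definiteness of $E\,ZZ'$. ∎

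Let $\mathcal T$ be the set of coordinate functionals $\ell(u)=g_i$ and $\ell(u)=H_l(t)$. They are uniformly bounded on $\mathbb H$. In the first case put $k_\ell(s)=0$. In the second, let $k_\ell(s)$ be $I\{s\le t\}$ times the $l$th unit vector.

Suppose that $\mathcal I_{\varphi,R}$ is coercive and $R\,ZZ'Y(\tau)$ is positive definite. By the Riesz theorem there is a unique $\psi=(g,H)\in\mathbb H$ with $\mathcal I_{\varphi,R}(\psi,u)=\ell(u)$ for all $u$. Taking $u$ with Euclidean component zero and using Fubini's theorem, we find that for almost every $s$,
$$
\begin{aligned}
R\Big\{\frac{ZZ'Y(s)w_\varphi(s)}{Z'\beta(s)}\Big\}h(s)={}&k_\ell(s)-R\big[ZY(s)w_\varphi(s)\{1-w_\varphi(s)\}\{X'g-Z'H(s)\}\big]\\
&+R\int_s^\tau Z(1-w_\varphi)\,a_\psi^\varphi\,Y\lambda_\varphi\,dt .
\end{aligned} \tag{5.2}
$$
The matrix on the left is invertible for every $s$, so we use (5.2) to define $h(s)$ for every $s$. This version is linear in $\ell$ and satisfies
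$$
|h(s)|\lesssim|k_\ell(s)|+\|\psi\|_2,\qquad \|\psi\|_2\lesssim\sup_{\|u\|_2=1}|\ell(u)|, \tag{5.3}
$$
also for linear combinations of elements of $\mathcal T$. The constants depend on $(\varphi,R)$ only through the coercivity constant and the smallest eigenvalue of $R\,ZZ'Y(\tau)$.

Write $\psi_\ell$ for the solution at $(\varphi^\circ,P)$, and put
$$
f_\ell=\int_0^\tau a_{\psi_\ell}(s,V)\,dM(s,\varphi^\circ).
$$

### 5.2. A one-step estimator

Take $n$ even, discarding one observation if necessary. Split the sample into halves with empirical distributions $P^{(1)}$ and $P^{(2)}$. Until the end of the proof of Theorem 5.3, $\check\varphi$ is computed from the first half, and $\check w,\check\lambda,\check a_u$ denote quantities evaluated at $\check\varphi$.

Let $\widehat{\mathcal I}=\mathcal I_{\check\varphi,P^{(1)}}$, and let $\hat\psi_\ell$ be the corresponding solution. Set $\hat\psi_\ell=0$ if the two conditions preceding (5.2) are not both satisfied. Define $\hat\varphi^{(2)}$ coordinatewise by
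$$
\ell(\hat\varphi^{(2)})=\ell(\check\varphi)+P^{(2)}\hat f_\ell,\qquad \hat f_\ell=\int_0^\tau\check a_{\hat\psi_\ell}(s,V)\,dM(s,\check\varphi).
$$
Interchanging the halves gives $\hat\varphi^{(1)}$. Our estimator is $\hat\varphi=(\hat\varphi^{(1)}+\hat\varphi^{(2)})/2$.

**Lemma 5.2.** *Assume (I) and (N), and let $\check{\mathcal I}=\mathcal I_{\check\varphi,P}$. Then:*

*(a) the form $\widehat{\mathcal I}-\check{\mathcal I}$ has operator norm $O_p(n^{-1/2})$;*

*(b) with probability tending to one, (5.3) holds for $\hat\psi_\ell$ with fixed constants;*

*(c) $\sup_{\ell\in\mathcal T}\|\hat\psi_\ell-\psi_\ell\|_2=o_p(1)$.*

*Proof.* Stack $g$, $h(s)$ and $H(s)$ into a vector $\xi_u(s)$. The integrand of $\mathcal I_{\varphi,R}$ can be written
$$
Y(s)\,\xi_{u_1}(s)'\,\Gamma\{V;\gamma,\beta(s),B(s)\}\,\xi_{u_2}(s). \tag{5.4}
$$
Here the matrix $\Gamma(V;\vartheta)$ is bounded and Lipschitz in $\vartheta$, which ranges over a compact subset of a Euclidean space. The entries of $Y(s)\Gamma(V;\vartheta)$, indexed by $(s,\vartheta)$, have polynomial bracketing numbers. Part (a) follows from (3.2) and the Cauchy–Schwarz inequality.

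Next,
$$
\check\lambda\check a_u-\lambda a_u=(\check w-w)z'h+\{\check\lambda(1-\check w)-\lambda(1-w)\}(x'g-z'H).
$$
Its $\|\cdot\|_Q$-norm is $\lesssim\|\check\varphi-\varphi^\circ\|_2\|u\|_2$. By (5.1), Lemma 5.1, Proposition 3.4 and (a), $\widehat{\mathcal I}$ is coercive with a fixed constant, with probability tending to one. Since $P^{(1)}ZZ'Y(\tau)$ has a positive definite limit, (b) follows.

By (5.3), the functions $\xi_{\psi_\ell}$ are uniformly bounded. Hence (5.4) gives
$$
|(\mathcal I-\check{\mathcal I})(\psi_\ell,u)|\lesssim\|\check\varphi-\varphi^\circ\|_2\|u\|_2.
$$
Together with (a), this shows that $\widehat{\mathcal I}(\hat\psi_\ell-\psi_\ell,u)=(\mathcal I-\widehat{\mathcal I})(\psi_\ell,u)$ is $o_p(1)\|u\|_2$, uniformly in $\ell$ and $u$. Take $u=\hat\psi_\ell-\psi_\ell$ to obtain (c). ∎

**Theorem 5.3.** *Let $\varphi^\circ$ be interior, and assume (I) and (N). Then*
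$$
\sup_{\ell\in\mathcal T}\big|\ell(\hat\varphi-\varphi^\circ)-P_nf_\ell\big|=o_p(n^{-1/2}). \tag{5.5}
$$
*Consequently $\sqrt n(\hat\varphi-\varphi^\circ)\Rightarrow\mathscr U$ in the supremum norm, where $\mathscr U$ is a tight mean zero Gaussian process with*
$$
\operatorname{Cov}\{\ell_1(\mathscr U),\ell_2(\mathscr U)\}=\ell_1(\psi_{\ell_2}).
$$
*This covariance is estimated uniformly consistently by $\ell_1(\hat\psi_{\ell_2})$. The estimator $\hat\varphi$ is regular and semiparametrically efficient.*

*If (I) fails, no estimator is consistent at all the parameters that yield $P$. If (N) fails, no estimator of $\gamma$ is regular at $\varphi^\circ$.*

*Proof.* We condition on the first half of the sample and work on the event in Lemma 5.2(b). All remainder terms are uniform in $\ell\in\mathcal T$.

*The conditional mean.* Put $u=(g,H)=\varphi^\circ-\check\varphi$. Then
$$
\lambda-\check\lambda-\check\lambda\check a_u=(w-\check w)z'h+z'\check\beta\,\{w-\check w-\check w(1-\check w)(x'g-z'H)\}.
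$$
The $\|\cdot\|_Q$-norm of the right side is $\lesssim\|u\|\,\|u\|_2$, which is $o_p(n^{-1/2})$ by Proposition 3.4. Therefore
$$
P\hat f_\ell=P\int_0^\tau\check a_{\hat\psi_\ell}Y(\lambda-\check\lambda)\,ds=\check{\mathcal I}(\hat\psi_\ell,u)+o_p(n^{-1/2}).
$$
By Lemma 5.2(a), replacing $\check{\mathcal I}$ by $\widehat{\mathcal I}$ costs $O_p(n^{-1/2})\|u\|_2=o_p(n^{-1/2})$. Since $\widehat{\mathcal I}(\hat\psi_\ell,u)=\ell(u)$, we obtain
$$
\ell(\hat\varphi^{(2)}-\varphi^\circ)=(P^{(2)}-P)\hat f_\ell+o_p(n^{-1/2}). \tag{5.6}
$$

*The empirical term.* As $N$ has at most one jump, $P(\int a\,dN)^2=P\int a^2Y\lambda\,ds$ for any bounded $a(s,V)$. The functions $\xi_{\psi_\ell}$ and $a_{\psi_\ell}$ are uniformly bounded, so
$$
P(\hat f_\ell-f_\ell)^2\lesssim\|\check a_{\hat\psi_\ell}-a_{\psi_\ell}\|_Q^2+\|\check\lambda-\lambda\|_Q^2\lesssim\|\hat\psi_\ell-\psi_\ell\|_2^2+\|u\|_2^2=o_p(1).
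$$
Let $\ell_1,\ell_2$ evaluate the same component of $H$ at times $t_1<t_2$. Their difference has norm $(t_2-t_1)^{1/2}$ on $\mathbb H$. Applying (5.3) to it gives
$$
|f_{\ell_2}-f_{\ell_1}|+|\hat f_{\ell_2}-\hat f_{\ell_1}|\lesssim(t_2-t_1)^{1/2}+N(t_2)-N(t_1).
$$
The right side has second moment $\lesssim t_2-t_1$. Thus the classes $\{f_\ell\}$ and $\{\hat f_\ell-f_\ell\}$ are uniformly bounded and have $N_{[\,]}(a)\lesssim a^{-2}$ for $a\le1$.

Apply (3.2) conditionally to the second class, and let first $n\to\infty$ and then $\sigma\to0$. This shows that $\hat f_\ell$ may be replaced by $f_\ell$ in (5.6). Averaging over the two halves and using $Pf_\ell=0$ proves (5.5). The class $\{f_\ell\}$ is Donsker, and $Pf_{\ell_1}f_{\ell_2}=\mathcal I(\psi_{\ell_1},\psi_{\ell_2})=\ell_1(\psi_{\ell_2})$. This proves the weak convergence. Lemma 5.2(c) gives the consistency of the covariance estimator.

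*Efficiency.* For $u\in\mathbb H$ with bounded $h$, the path $\varphi^\circ+\theta u$ lies in $\Phi$ for small $|\theta|$. Its log-likelihood has bounded first and second derivatives in $\theta$. The path is therefore differentiable in quadratic mean, with score $S_u=\int a_u\,dM(\cdot,\varphi^\circ)$. We have $Pf_\ell S_u=\mathcal I(\psi_\ell,u)=\ell(u)$, and $f_\ell=S_{\psi_\ell}$ is itself such a score by (5.3).

The bounded function $f_\ell$ has mean zero whatever the covariate and censoring distributions are, so it is orthogonal to their scores. Hence it is the efficient influence function. An estimator that is asymptotically linear with the efficient influence function is regular and attains the bound of the convolution theorem (van der Vaart, 1998, Lemma 25.23). This applies to every finite subset of $\mathcal T$, and tightness has been proved above.

*Necessity.* The claim about (I) is immediate. If (N) fails, there is a direction $u$ with $g\ne0$, bounded $h$, and $a_u=0$ almost everywhere. The hazards at $\varphi^\circ$ and $\varphi^\circ+u/\sqrt n$ then differ by $O(1/n)$, so the two distributions of the sample merge in total variation. The limit distribution of a regular estimator of $\gamma$ would have to be invariant under translation by $g$, which is impossible. ∎

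**Remark 5.4.** By the Cauchy–Schwarz inequality, $\ell(\psi_\ell)\ge\ell(u)^2/\mathcal I(u,u)$ for every $u\neq0$. Keep the intercepts of $\varphi^\circ$ fixed and multiply its slopes by a factor tending to zero. Take $u$ with $g_0=1$, $H_0=-\{1-\pi(\gamma_0^\circ)\}(e^{B_0^\circ}-1)$, and all other components zero. Then $\mathcal I(u,u)\to0$, so the variance bound for $B_0(t)$ tends to infinity for each $t>0$. The block $\Sigma_{t,00}$ in Lemma 4.1 and Theorem 4.6 of Stoltenberg (2020) stays bounded in this limit. For small effects it is thus below the information bound.

**Remark 5.5.** The two estimators can be combined. Let $\check\varphi$ again be computed from the full sample. Use $\hat\varphi$ if $\|\hat\varphi-\check\varphi\|\le n^{-1/2}\log n$, and $\check\varphi$ otherwise. Under the conditions of Theorem 5.3 this estimator equals $\hat\varphi$ with probability tending to one, so it is efficient. Its risks exceed those of $\check\varphi$ by $O(n^{-1/2}\log n)$. Under (G) it therefore also attains the rates of Theorem 4.1 for all $\varepsilon\le1/\log n$, including $\varepsilon=0$.

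## 6. Concluding remarks

With continuous covariates, any nonzero effect makes the whole parameter estimable at rate $n^{-1/2}$, however short the follow-up. Theorem 4.1 shows what this costs when the effects are small. In the worst case, the sample size needed to learn the cure probability is of order $\varepsilon^{-4}$ when $X$ and $Z$ share no covariate, and $\varepsilon^{-6}$ when they do. In the latter case a change in the cure probability can be hidden, to second order in the covariate, by moving part of the effect between incidence and latency.

We have not studied computation. The minimisation in (3.1) is finite-dimensional but need not be convex. The minimax rates for designs that violate (G) also remain to be found, although Theorem 5.3 covers such designs.

## Appendix A. A lemma and proof of Proposition 2.1

Fix a closed cube containing $\mathcal V$. Below, $\partial^\alpha$ denotes a partial derivative with respect to $v$.

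**Lemma A.1.** *Assume (G). Uniformly over $\varphi,\tilde\varphi\in\Phi$, $t\le\tau$, $|\alpha|\le3$ and $v$ in the cube,*
$$
|\partial^\alpha(F_\varphi-F_{\tilde\varphi})(t,v)|\lesssim\max_{\mathcal S}|(F_\varphi-F_{\tilde\varphi})(t,\cdot)|.
$$

*Proof.* The function
$$
f=\frac{F_\varphi-F_{\tilde\varphi}}{\pi(x'\gamma)\pi(x'\tilde\gamma)}=(1+e^{-x'\tilde\gamma})(1-e^{-z'B(t)})-(1+e^{-x'\gamma})(1-e^{-z'\tilde B(t)})
$$
is a linear combination of six exponentials in $v$ with bounded real exponents. By Leibniz's rule it suffices to prove the bound for $f$.

In one variable, such a function solves $\prod_{i=1}^6(\partial-\omega_i)f=0$, with $\omega$ in a fixed compact subset of $\mathbb R^6$. A nonzero solution of this equation has at most five real zeros. This follows by induction on the order, applying Rolle's theorem to $e^{-\omega_1v}f(v)$, and it includes the case of repeated $\omega_i$.

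The solution and its derivatives depend continuously on $\omega$ and on the vector of initial values. Normalise this vector to have length one. By compactness, the maximum of $|f|$ over six given points is bounded away from zero, while $f$ and its first three derivatives are bounded on any given compact interval. This proves the bound in one variable.

In several variables, apply it to one coordinate at a time, using the product set in (G). This is possible because partial derivatives of $f$ are combinations of the same six exponentials. ∎

*Proof of Proposition 2.1.* We may assume $\bar e=e(\varphi)>0$.

*Step 1: rescaling.* Divide all slopes of both parameters by $\bar e$. This leaves $d_0$ unchanged, divides $d_1$ by $\bar e$, and multiplies $\partial^\alpha F(t,0)$ by $\bar e^{-|\alpha|}$. For the rescaled parameters, put
$$
\mathcal J=\sup_t\max_{|\alpha|\le\kappa}|\partial^\alpha(F_\varphi-F_{\tilde\varphi})(t,0)|.
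$$
As $\bar e$ is bounded, Lemma A.1 shows that $\bar e^{\,\kappa}\mathcal J$ is at most a constant times the original $d_F$. It therefore suffices to prove $\|\varphi-\tilde\varphi\|\lesssim\mathcal J$ for the rescaled parameters. These have $e(\varphi)=1\ge e(\tilde\varphi)$ and bounded intercepts. Since $0\in\mathcal V$, the range of $B_0$ contains $[0,\tau/L]$.

Write $A=z'B(t)$, $\tilde A=z'\tilde B(t)$ and $\rho(v)=\pi(x'\gamma)/\pi(x'\tilde\gamma)$. Then
$$
e^{A-\tilde A}-1=-(\rho-1)(e^A-1)+e^A\,\frac{F_\varphi-F_{\tilde\varphi}}{\pi(x'\tilde\gamma)}. \tag{A.1}
$$
Evaluating this identity and its gradient at $v=0$ gives
$$
\sup_t|B(t)-\tilde B(t)|\lesssim|\gamma-\tilde\gamma|+\mathcal J. \tag{A.2}
$$
It remains to show that $|\gamma-\tilde\gamma|\lesssim\mathcal J$.

*Step 2: passing to a limit.* Suppose not. Then there are rescaled pairs $(\varphi_m,\tilde\varphi_m)$ with $\sigma_m=|\gamma_m-\tilde\gamma_m|>0$ and $\mathcal J_m/\sigma_m\to0$. Pass to a subsequence along which
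$$
\gamma_m\to\gamma,\qquad \tilde\gamma_m\to\tilde\gamma,\qquad (\gamma_m-\tilde\gamma_m)/\sigma_m\to g\ne0.
$$
Let $\mathcal L$ be the set of subsequential limits $(a,b)$ of $(B_{m,0}(t_m),b_m(t_m))$, over all choices of $t_m$. For every $a\in(0,\tau/L)$ there is a $b$ with $(a,b)\in\mathcal L$. Because $e(\varphi_m)=1$,
$$
\eta\ne0,\quad\text{or there is }(a,b)\in\mathcal L\text{ with }b\ne0. \tag{A.3}
$$

If $\gamma\ne\tilde\gamma$, then for each $(a,b)\in\mathcal L$ there is $(\tilde a,\tilde b)$ such that
$$
\rho(v)(1-e^{-a-b'v})=1-e^{-\tilde a-\tilde b'v}+O(|v|^{\kappa+1}). \tag{A.4}
$$
If $\gamma=\tilde\gamma$, divide (A.1) by $\sigma_m$. The functions $(\rho_m-1)/\sigma_m$ converge, with their derivatives, to $k(v)=\{1-\pi(x'\gamma)\}x'g$. The vectors $(B_m-\tilde B_m)(t_m)/\sigma_m$ are bounded by (A.2). Hence for each $(a,b)\in\mathcal L$ there is $c\in\mathbb R^q$ such that
$$
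k(v)(e^{a+b'v}-1)=z'c+O(|v|^{\kappa+1}). \tag{A.5}
$$

When $\kappa=2$, take a point with $a>0$ and set the covariates occurring in $Z$ to zero. This does not affect $\rho$ or $k$, which depend only on the other covariates. Thus
$$
\text{if $\kappa=2$, then $\rho$ in (A.4), or $k$ in (A.5), is constant up to } O(|v|^3). \tag{A.6}
$$

Now restrict to a line $v=\zeta\omega$. For $\omega$ outside finitely many hyperplanes, the restriction preserves (A.3), the property $g\ne0$, and the property $\gamma\ne\tilde\gamma$ if it holds. We may therefore take all slopes to be scalars. In both cases we show that $\eta=0$ and that $b=0$ throughout $\mathcal L$, contradicting (A.3).

*Step 3: the case $\gamma\ne\tilde\gamma$.* Let $\rho_0=\rho(0)$, and let $c_i$ be the $i$th derivative of $\log\rho$ at zero. We claim that $c_1=c_2=0$. For $\kappa=2$ this is (A.6).

For $\kappa=3$, take logarithms in (A.4) and use (4.1). For every $y\in(1,e^{\tau/L})$, with $\tilde y=y/\{\rho_0+(1-\rho_0)y\}$, the system
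$$
\tilde\nu-\nu=c_1,\qquad y\nu^2-\tilde y\tilde\nu^2=c_2,\qquad \tilde y(\tilde y+1)\tilde\nu^3-y(y+1)\nu^3=c_3 \tag{A.7}
$$
has a solution $(\nu,\tilde\nu)$.

Suppose first that $\rho_0=1$, so that $\tilde y=y$. If $c_1\ne0$, then $\nu+\tilde\nu=-c_2/(c_1y)$, and the third equation becomes
$$
4c_3=y(y+1)\Big(c_1^3+\frac{3c_2^2}{c_1y^2}\Big).
$$
The right side is a nonconstant rational function of $y$, so this cannot hold on an interval. Hence $c_1=0$, and then $c_2=0$.

Suppose next that $\rho_0\ne1$. Substitute $\tilde\nu=\nu+c_1$ in the last two equations. They become polynomial equations in $\nu$, with coefficients rational in $y$. The leading coefficient of the quadratic is $y-\tilde y$, which vanishes only at $y=0$ and $y=1$. The resultant of the two polynomials is a rational function of $y$ that vanishes on an interval, and hence identically. Consequently (A.7) has a complex solution for all but finitely many complex $y$.

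Let $y\to\infty$, so that $\tilde y\to1/(1-\rho_0)$. The first two equations give $|y||\nu|^2=O(1+|\nu|^2)$, so $\nu\to0$ and $\tilde\nu\to c_1$. The third then shows that $y^2\nu^3$ is bounded, whence
$$
|y\nu^2|=|y^2\nu^3|^{2/3}|y|^{-1/3}\to0.
$$
The second equation now yields $c_2=c_1^2/(\rho_0-1)$.

Let instead $y\to\rho_0/(\rho_0-1)$, so that $\tilde y\to\infty$. The same argument with the roles interchanged gives $\nu\to-c_1$ and $\tilde y\tilde\nu^2\to0$. Hence $c_2=\rho_0c_1^2/(\rho_0-1)$. Subtracting the two expressions for $c_2$ gives $c_1^2=0$, and so $c_2=0$. The claim is proved.

By (4.1), the claim says that $\mu=\tilde\mu$ and $e^{\gamma_0}\mu^2=e^{\tilde\gamma_0}\tilde\mu^2$. If $\mu\ne0$, this forces $\gamma=\tilde\gamma$. Thus $\eta=\tilde\eta=0$ and $\rho\equiv\rho_0\ne1$. For any $(a,b)\in\mathcal L$, (A.4) now says that
$$
f(\zeta)=1-\rho_0+\rho_0e^{-a-b\zeta}
$$
agrees to second order with an exponential function. Therefore
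$$
0=f(0)f^{(2)}(0)-f^{(1)}(0)^2=\rho_0(1-\rho_0)e^{-a}b^2,
$$
and $b=0$.

*Step 4: the case $\gamma=\tilde\gamma$.* Here $k(\zeta)=\chi(\zeta)(g_0+g_1\zeta)$, with $\chi(\zeta)=1-\pi(\gamma_0+\eta\zeta)$. Let $k_i$ and $\chi_i$ denote the $i$th derivatives at zero. Then $k_i=g_0\chi_i+ig_1\chi_{i-1}$, and $(k_0,k_1)\ne(0,0)$. With $\pi_0=\pi(\gamma_0)$ and $\varpi=\pi_0(1-\pi_0)$,
$$
\chi_0=1-\pi_0,\quad \chi_1=-\eta\varpi,\quad \chi_2=-\eta^2\varpi(1-2\pi_0),\quad \chi_3=-\eta^3\varpi(1-6\varpi).
$$
The linear maps $g\mapsto(k_1,k_2)$ and $g\mapsto(k_2,k_3)$ thus have determinants
$$
2\chi_1^2-\chi_0\chi_2=\eta^2\varpi(1-\pi_0),\qquad 3\chi_2^2-2\chi_1\chi_3=\eta^4\varpi^2. \tag{A.8}
$$
Differentiating (A.5) gives, for every $(a,b)\in\mathcal L$,
$$
e^a\Pi_i(b)=k_i,\qquad 2\le i\le\kappa, \tag{A.9}
$$
where
$$
\Pi_2(b)=k_0b^2+2k_1b+k_2,\qquad \Pi_3(b)=k_0b^3+3k_1b^2+3k_2b+k_3.
$$

If $\kappa=2$, then $k_1=k_2=0$ by (A.6). Hence $\eta=0$ by (A.8), and $k_0\ne0$. Equation (A.9) reduces to $k_0b^2=0$, so $b=0$.

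If $\kappa=3$, suppose that $(k_2,k_3)\ne(0,0)$. By (A.9), different values of $a$ require different values of $b$. The polynomial $k_3\Pi_2-k_2\Pi_3$ then has infinitely many zeros. This is impossible, because $\Pi_2$ and $\Pi_3$ are nonzero and have different degrees. Hence $k_2=k_3=0$, and $\eta=0$ by (A.8). If some point of $\mathcal L$ had $b\ne0$, then (A.9) would give $k_0b+2k_1=k_0b+3k_1=0$, and so $k_0=k_1=0$. Thus $b=0$ throughout $\mathcal L$, and the proof is complete. ∎
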